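\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\newcommand{\ra}{\rightarrow}
\newcommand{\con}{\textsf{con}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\opt}{\mathit{opt}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{scsp}{Soft Problem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Tight bounds on the size of approximate abstractions of weighted constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Ying \cite{LY08} characterized the mappings between c-semirings that preserve optimal solutions, and proposed quasi-homomorphisms as a less restrictive tool. We determine how small the abstract semiring can be for weighted problems with at most $m$ constraints and integer weights up to $W$. The mapping is fixed in advance, and every abstract optimum must be within a fixed factor $\rho$ of the concrete optimum. For $\rho<m$ the least size is $\Theta(mW^{\theta})$, where $\theta=\log m/\log(\rho m)>1/2$, and it is $\Theta(mW)$ for quasi-homomorphisms. For $\rho\geq m$ it falls to $\Theta(\log W)$.

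A second abstraction makes the dependence on $W$ logarithmic for every $\rho>1$. If we solve a fixed number $k\geq2$ of abstract problems and keep the best answer, the least size is $\Theta(m^{k/(k-1)}\log_m W)$, provided $W\geq m^{\log_2 m}$. We also treat random abstractions and problems with several criteria.

\vskip 2mm
\noindent{\it Keywords}: Abstraction; Soft constraint satisfaction; Weighted semiring; Quasi-homomorphism; Approximation; Lower bound.
\end{abstract}

\section{Introduction}

A soft constraint assigns to each tuple a value that measures how good the tuple is. In semiring-based constraint satisfaction problems (SCSPs) \cite{BMR97} these values come from a c-semiring, and in valued CSPs \cite{SFV95} from a totally ordered monoid. A central instance of both frameworks is the weighted one, where values are costs and their sum is to be minimized.

Abstraction \cite{GVS97,BCR02,LY08} replaces the concrete semiring $S$ by a simpler semiring $T$. A mapping $\alpha:S\ra T$ is applied to all the values in a problem $P$, and the resulting problem $\alpha(P)$ is solved instead. Li and Ying \cite[Theorem~4.1]{LY08} proved that a mapping respecting ${\bf 0}$ and ${\bf 1}$ keeps all optimal solutions of all problems optimal exactly when it is an order-reflecting homomorphism. They went on to suggest using abstract optima to approximate concrete ones, and weakened homomorphisms to quasi-homomorphisms \cite[Section~5]{LY08}.

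These results leave the quality of the approximation open. For instance, the mapping that only records whether a cost is finite is an order-reflecting homomorphism, but it makes every feasible tuple optimal. So how small can $T$ be if every optimal solution of $\alpha(P)$ must cost at most $\rho$ times the optimum of $P$? And is anything gained by going beyond homomorphisms, or beyond total orders?

We answer these questions for weighted problems with at most $m$ constraints, whose finite weights are integers between $0$ and $W$. As in \cite{LY08}, the mapping must work for all problems of the class at once. Truncating costs above $mW$ gives an exact abstraction with $mW+2$ values. Floating-point arithmetic suggests that, once an error is allowed, a number of values logarithmic in $W$ should do. For $\rho<m$ this turns out to be false. The least possible sizes are as follows, where $m,W\geq2$ and the implied constants depend only on $\rho$, $k$ and $p$.

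\begin{center}\small
\begin{tabular}{llll}
\hline
Abstraction & Assumptions & Least size & Theorem\\
\hline
one mapping & $1\leq\rho<m$ & $\Theta(mW^{\log m/\log(\rho m)})$ & \ref{thm:one}\\
one quasi-homomorphism & $1\leq\rho<m$ & $\Theta(mW)$ & \ref{thm:quasi}\\
one mapping & $\rho\geq m$ & $\Theta(\log W)$ & \ref{thm:jump}\\
best of $k\geq2$ mappings & $\rho>1$, $W\geq m^{\log_2m}$ & $\Theta(m^{k/(k-1)}\log_mW)$ & \ref{thm:many}\\
random, success rate $p\in(0,1)$ & $\rho>1$, $W\geq m^{\log_2m}$ & $\Theta(m^{1/(1-p)}\log_mW)$ & \ref{thm:many}\\
\hline
\end{tabular}
\end{center}

All the lower bounds in the table allow partially ordered abstract semirings, and all the upper bounds use totally ordered ones. Except in the first row, the upper bounds are attained by quasi-homomorphisms. Thus for $\rho<m$ a single quasi-homomorphism improves on truncation by at most a constant factor, whereas for $\rho>1$ two of them need only logarithmically many values in $W$.

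Partial orders do help if one may inspect a tuple of each optimal abstract value. For problems with $d$ criteria and $\rho>1$, a product of $2d$ chains of size logarithmic in $W$ then approximates all Pareto optimal solutions. When $m\geq2d(\lfloor\rho\rfloor+1)$, any product of fewer chains that does so has a factor of size $\Omega(\sqrt W)$ (Theorem~\ref{thm:crit}).

Section~2 fixes the notation and reduces our questions to comparisons of sums. Section~3 deals with one abstraction, Section~4 with several abstractions and random ones, and Section~5 with products of chains. Section~6 discusses earlier work and the known ideas used in our constructions, and Section~7 concludes.

\section{Weighted constraints and their translations}

This section recalls the framework of \cite{BMR97,LY08} and defines what we require of an abstraction.

\subsection{c-semirings}

\begin{defi}[c-semiring \cite{BMR97,LY08}]
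A \emph{c-semiring} is a commutative semiring $\langle T,+,\times,{\bf 0},{\bf 1}\rangle$ in which $a+a=a$ and $a+{\bf 1}={\bf 1}$ for all $a$. It is partially ordered by $a\leq_Tb$ iff $a+b=b$.
\end{defi}

Since we deal with costs, we reverse the order and write the product additively. Thus $a\preceq b$ means $b\leq_Ta$, and
\[a\oplus b=a\times b,\qquad \bot={\bf 1},\qquad \top={\bf 0}.\]
Smaller is now better. The operation $\oplus$ is associative, commutative and monotonic. Its unit $\bot$ is the least element, and $\top$ is the greatest. The semiring sum is the greatest lower bound for $\preceq$. Conversely, a chain with these properties is a c-semiring whose sum is $\min$. From now on the sign $+$ denotes only addition of numbers, and $ja$ stands for $a\oplus\cdots\oplus a$ with $j$ terms.

If $T$ is finite, the sequence $a\preceq2a\preceq3a\preceq\cdots$ is eventually constant. We write $\omega(a)$ for its final value. The following facts are standard.

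\begin{lem}\label{lem:omega}
Let $T$ be a finite c-semiring, $a,a'\in T$ and $j\geq1$.
\begin{itemize}
\item[(1)] $\omega(ja)=\omega(a)$, and $a'\preceq ja$ implies $\omega(a')\preceq\omega(a)$.
\item[(2)] If $ja\prec\omega(a)$, then $a,2a,\ldots,(j+1)a$ are distinct.
\end{itemize}
\end{lem}
\begin{proof}
For (1), take a large multiple of both sides. If two of the elements in (2) coincide, then $ia=(i+1)a$ for some $i\leq j$. The sequence is then constant from $ia$ on, so $ja=\omega(a)$.
\end{proof}

\subsection{Soft constraints and translations}

An SCSP over a c-semiring is a pair $P=\langle C,\con\rangle$. Here $\con$ is a finite set of variables, all variables range over a finite set $D$, and $C$ is a finite set of constraints. A constraint has a finite set of variables, called its type, and gives a semiring value to each assignment of them. Different constraints have different types.

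An \emph{extension} of a tuple $t$ over $\con$ also assigns the remaining variables that occur in $C$. Its value is the $\oplus$-combination of the values given to it by the constraints. The value $\Sol(P)(t)$ is the greatest lower bound of the values of the extensions of $t$. The set $\Opt(P)$ of \emph{optimal solutions} consists of the tuples whose value is $\preceq$-minimal.

The \emph{weighted semiring} is $S=\{0,1,2,\ldots\}\cup\{\infty\}$, with addition as $\oplus$ and the usual order as $\preceq$. For $P$ over $S$ we put $\opt(P)=\min_t\Sol(P)(t)$.

\begin{defi}[translation and quasi-homomorphism \cite{LY08}]
A \emph{translation} is any mapping $\alpha$ between c-semirings that preserves $\bot$ and $\top$. The problem $\alpha(P)$ is obtained by composing each constraint of $P$ with $\alpha$. A translation is a \emph{quasi-homomorphism} if it preserves semiring sums and satisfies $\alpha(x)\oplus\alpha(y)\preceq\alpha(x\oplus y)$.
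\end{defi}

So a translation $\alpha:S\ra T$ is a quasi-homomorphism iff it is monotonic and $\alpha(x)\oplus\alpha(y)\preceq\alpha(x+y)$. We always take the target $T$ to be finite, and call $|T|$ the \emph{size} of $\alpha$.

\subsection{Faithful translations}

Throughout, $m,W\geq2$ are integers and $\rho\geq1$ is real. We put
\[A=\{0,1,\ldots,W,\infty\},\qquad r=\lfloor\rho\rfloor+1.\]
Let $\PP$ be the class of SCSPs over $S$ that have at most $m$ constraints, all with values in $A$.

\begin{defi}[faithful translation]
A translation $\alpha:S\ra T$ \emph{succeeds} on $P$ if $\Sol(P)(t)\leq\rho\,\opt(P)$ for every $t\in\Opt(\alpha(P))$. It is \emph{faithful} if it succeeds on every $P\in\PP$.
\end{defi}

For a vector $u\in A^m$ we write
\[|u|=u_1+\cdots+u_m,\qquad \alpha[u]=\alpha(u_1)\oplus\cdots\oplus\alpha(u_m).\]
Shorter vectors are padded with zeros. We say that $\alpha$ \emph{separates} $v\in A^m$ if
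\[(\forall u\in A^m)\quad |u|>\rho|v|\ \Rightarrow\ \alpha[v]\prec\alpha[u].\]
This holds vacuously when $|v|=\infty$. The following problems link separation to success.

\begin{scsp}\label{scsp:test}
Given a nonempty set $U\subseteq A^m$, take $D=U$, variables $x_0,\ldots,x_m$, and $\con=\{x_0\}$. The $j$-th constraint has type $\{x_0,x_j\}$, and its value is $u_j$ whenever $x_0=u$. Call this problem $P(U)$. Since semiring sums are idempotent, the tuple $(u)$ has value $|u|$ in $P(U)$ and value $\alpha[u]$ in $\alpha(P(U))$. We write $P_v$ for $P(U)$ with $U=\{v\}\cup\{u:|u|>\rho|v|\}$.
\end{scsp}

\begin{lem}\label{lem:sep}
Let $\alpha:S\ra T$ be a translation.
\begin{itemize}
\item[(1)] If $\alpha$ succeeds on $P_v$, then it separates $v$.
\item[(2)] Suppose $T$ is totally ordered. Let $t$ be a tuple of $P\in\PP$, and let $v$ be the vector of constraint values of a cheapest extension of $t$. If $\alpha$ separates $v$, then for every tuple $t'$
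\[\Sol(\alpha(P))(t')\preceq\Sol(\alpha(P))(t)\ \Rightarrow\ \Sol(P)(t')\leq\rho\,\Sol(P)(t).\]
If in addition $t\in\Opt(P)$, then $\alpha$ succeeds on $P$.
\end{itemize}
\end{lem}
\begin{proof}
(1) Success means that $(v)$ is the only optimal solution of $\alpha(P_v)$. There are finitely many tuples, so the value of each lies above a minimal value. Hence $\alpha[v]\preceq\alpha[u]$ for every other $u\in U$. Equality would make $(u)$ optimal too.

(2) Since $T$ is a chain, the abstract value of $t'$ is attained by an extension, say with vector $u$. Then $\alpha[u]\preceq\Sol(\alpha(P))(t)\preceq\alpha[v]$, so $\Sol(P)(t')\leq|u|\leq\rho|v|$. Every $t'\in\Opt(\alpha(P))$ satisfies the premise, which gives the last claim.
\end{proof}

Thus a faithful translation separates every vector, and the converse holds when $T$ is totally ordered.

\section{The size of a single abstraction}

In this section we find the least size of a faithful translation. We begin with the case $\rho<m$, and put
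\[\theta=\frac{\log m}{\log(\rho m)},\qquad b=\Big\lfloor\frac{\rho}{m-\rho}\Big\rfloor+1.\]
Then $1/2<\theta\leq1$, $(\rho m)^\theta=m$ and $(\rho m)^{1-\theta}=\rho$. Since $m\geq r$, the number $b$ is bounded in terms of $\rho$ alone. It equals $1$ when $m>2\rho$.

If $\alpha$ separates every vector, then for all $1\leq i,j\leq m$ and $1\leq x,y\leq W$ we have
\begin{equation}\label{eq:star}
jy>\rho ix\ \Rightarrow\ i\alpha(x)\prec j\alpha(y).
\end{equation}
The idea is to look at multiples of $\alpha(b)$ with far more than $m$ terms. No problem in $\PP$ forms such a combination, but $T$ must contain its value. Equation~\ref{eq:star} forces these multiples to reach $\alpha(W)$, and also to do so slowly.

\begin{lem}\label{lem:climb}
Suppose $\rho<m$ and $\alpha:S\ra T$ separates every vector.
\begin{itemize}
\item[(1)] $|T|\geq m/\rho$.
\item[(2)] If $b\leq W$, and $j\alpha(b)\preceq\alpha(y)$ for integers $j\geq1$ and $1\leq y<W/\rho$, then $|T|>mj$.
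\end{itemize}
\end{lem}
\begin{proof}
(1) Let $i=\lceil m/\rho\rceil-1\geq1$. By Equation~\ref{eq:star}, $i\alpha(1)\prec m\alpha(1)\preceq\omega(\alpha(1))$. Lemma~\ref{lem:omega}(2) gives $|T|\geq i+1$.

(2) For $b\leq x<W$ we have $mx>\rho(x+1)$, so $\alpha(x+1)\prec m\alpha(x)$. By Lemma~\ref{lem:omega}(1) and induction, $\omega(\alpha(W))\preceq\omega(\alpha(b))$. Therefore
\[mj\,\alpha(b)\preceq m\alpha(y)\prec m\alpha(W)\preceq\omega(\alpha(b)),\]
where the strict inequality is Equation~\ref{eq:star}. Now apply Lemma~\ref{lem:omega}(2).
\end{proof}

\begin{lem}\label{lem:lower}
If $\rho<m$ and $\alpha:S\ra T$ separates every vector, then $|T|\geq mW^\theta/(6\rho^3b)$.
\end{lem}
\begin{proof}
Let $Z=W/(3\rho^2b)$. If $Z<1$, then $W^\theta<3\rho^2b$ and Lemma~\ref{lem:climb}(1) suffices. Otherwise write $Z=z(\rho m)^n$ with an integer $n\geq0$ and $1\leq z<\rho m$. Put $j=\lfloor z^\theta\rfloor$, so that $1\leq j\leq\min(z,m)$ and $jm^n\geq Z^\theta/2$. Define
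\[y_0=b,\qquad y_{i+1}=\lfloor\rho my_i\rfloor+1\quad(0\leq i<n),\qquad y=\lfloor\rho jy_n\rfloor+1.\]
Since $\rho m\geq2$, we have $y_{i+1}+1\leq\rho m(y_i+1)$, and hence $y_n+1\leq2b(\rho m)^n$. It follows that
\[y_0<\cdots<y_n<y\leq\rho j(y_n+1)\leq2\rho bZ<W/\rho.\]
Equation~\ref{eq:star} gives $m\alpha(y_i)\prec\alpha(y_{i+1})$ and $j\alpha(y_n)\prec\alpha(y)$. By monotonicity of $\oplus$, we get $jm^n\alpha(b)\preceq\alpha(y)$. Lemma~\ref{lem:climb}(2) now yields
\[|T|>m\cdot jm^n\geq mZ^\theta/2\geq mW^\theta/(6\rho^2b).\qedhere\]
\end{proof}

The matching construction is suggested by the classical inequalities $|u|^\theta\leq\sum_ju_j^\theta\leq m^{1-\theta}|u|^\theta$. We use a piecewise linear variant of $x^\theta$ that leaves room for rounding, so that nothing is lost in the factor $\rho$.

\begin{lem}\label{lem:upper}
If $1<\rho<m$, there is a faithful translation into a totally ordered c-semiring with at most $\frac{2\rho}{\rho-1}mW^\theta+m+2$ elements.
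\end{lem}
\begin{proof}
Let $K=1/(\rho-1)$, so that $K+1=K\rho$. Let $F$ be the continuous function on $[0,\infty)$ with $F(0)=0$, slope $K$ on $[0,\rho m]$, and slope $K\rho^{-n}$ on $[(\rho m)^n,(\rho m)^{n+1}]$ for $n\geq1$. It is strictly increasing and concave, hence subadditive. Moreover,
\begin{equation}\label{eq:F}
F(\rho mx)=m(F(x)+1)\qquad(x\geq1),
\end{equation}
because the two sides agree at $x=1$ and have equal slopes.

Put $M=m\lceil F(W)\rceil$ and $T=\{0,1,\ldots,M,\top\}$, with addition as $\oplus$. Let $\alpha(w)=\lceil F(w)\rceil$ and $\alpha(\infty)=\top$. In both definitions, numbers above $M$ are read as $\top$. Note that $\alpha[u]\leq M$ for every $u\in A^m$ of finite cost.

The zero vector is separated because $\alpha(w)\succ0$ for $w>0$. Let $0<s=|v|<\infty$ and $l=\min(m,s)$. Then $v$ has at most $l$ nonzero entries. Applying concavity to $l$ entries that include them, we obtain
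\[\alpha[v]<l\,(F(s/l)+1)=F(\rho s).\]
The equality is Equation~\ref{eq:F} if $l=m$, and reads $s(K+1)=K\rho s$ if $l=s$. Now let $|u|>\rho s$. Either $\alpha[u]=\top$, or $\alpha[u]\geq\sum_jF(u_j)\geq F(|u|)>F(\rho s)$. So $\alpha$ separates every vector, and is faithful by Lemma~\ref{lem:sep}(2).

Finally, $x\leq(\rho m)^{n+1}$ implies $x^{1-\theta}\leq\rho^{n+1}$. The slope of $F$ at $x>0$ is therefore at most $K\rho x^{\theta-1}$. Integration gives $F(W)\leq K\rho W^\theta/\theta\leq2K\rho W^\theta$, and $|T|=M+2$ is as claimed.
\end{proof}

Taking $F(x)=x$ in the definition of $T$ and $\alpha$ gives the \emph{truncation}. It is a homomorphism of size $mW+2$, and it is faithful for every $\rho\geq1$. This covers the case $\rho=1$, and we arrive at our first main result.

\begin{thm}\label{thm:one}
For $1\leq\rho<m$, the least size of a faithful translation is
\[\Theta\big(mW^{\log m/\log(\rho m)}\big),\]
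with constants depending only on $\rho$. The upper bound is attained with a totally ordered c-semiring.
\end{thm}
\begin{proof}
The lower bound follows from Lemmas~\ref{lem:sep}(1) and \ref{lem:lower}. The upper bound is Lemma~\ref{lem:upper} if $\rho>1$, and the truncation if $\rho=1$.
\end{proof}

The mapping of Lemma~\ref{lem:upper} is subadditive, while a quasi-homomorphism is superadditive. The next theorem shows that superadditivity forfeits the whole gain in the exponent.

\begin{thm}\label{thm:quasi}
For $1\leq\rho<m$, every faithful quasi-homomorphism has size at least $mW/(2\rho^2b)$. The least size of one is therefore $\Theta(mW)$, with constants depending only on $\rho$.
\end{thm}
\begin{proof}
If $W<2\rho b$, use Lemma~\ref{lem:climb}(1). Otherwise let $j=\lceil W/(\rho b)\rceil-1\geq W/(2\rho b)$. Then $jb<W/\rho$, and $j\alpha(b)\preceq\alpha(jb)$ because $\alpha$ is a quasi-homomorphism. Lemma~\ref{lem:climb}(2) gives $|T|>mj$. The truncation gives the upper bound.
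\end{proof}

As $\rho$ increases to $m$, the exponent $\theta$ only decreases to $1/2$. At $\rho=m$ the polynomial dependence on $W$ disappears.

\begin{thm}\label{thm:jump}
For $\rho\geq m$, there is a faithful quasi-homomorphism into a totally ordered c-semiring with at most $8\log_2W+6$ elements. Every faithful translation has size at least $\log_rW$.
\end{thm}
\begin{proof}
For the lower bound, Equation~\ref{eq:star} shows that the values $\alpha(r^s)$, $0\leq s\leq\lfloor\log_rW\rfloor$, are distinct.

For the upper bound let $\beta=\sqrt2$, and call $\ell(w)=\lfloor\log_\beta w\rfloor$ the level of $w\geq1$. Let $T$ consist of $\bot$, $\top$ and, in lexicographic order between them, the integer pairs $(e,f)$ with $0\leq e\leq\ell(W)$ and $e-3\leq f\leq e$. It has the stated size. Two pairs are combined by keeping the two largest of their four components, counted with multiplicity. The element $\bot$ is the unit and $\top$ is absorbing.

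This operation is associative and commutative. To check monotonicity, combine $(e,f)\preceq(e',f')$ with $(g,h)$. The case $e=e'$ is clear. If $e<e'$ and $g<e'$, the first result has a smaller first component than the second. If $e<e'\leq g$, the results are $(g,\max(e,h))\preceq(g,\max(e',h))$. So $T$ is a c-semiring.

Put $\alpha(0)=\bot$ and $\alpha(w)=(\ell(w),\ell(w)-3)$, except that $\alpha(w)=\top$ if $w=\infty$ or $\ell(w)>\ell(W)$. This mapping is monotonic. Let $w\geq w'\geq1$ and $e=\ell(w)\leq\ell(W)$. If $\ell(w')\leq e-3$, then $\alpha(w)\oplus\alpha(w')=\alpha(w)$. Otherwise $w+w'\geq\frac32\beta^e$, so $w+w'$ has level above $e$. In both cases $\alpha(w)\oplus\alpha(w')\preceq\alpha(w+w')$. The cases involving $\bot$ or $\top$ are trivial, so $\alpha$ is a quasi-homomorphism.

The zero vector is clearly separated. It remains to show that $\alpha[u]\preceq\alpha[v]=(e,f)$ implies $|u|\leq m|v|$. We have $|v|\geq\beta^e$, which settles the case where $u$ has no entry of level $e$. Otherwise one entry of $u$ has level $e$ and its other nonzero entries have level at most $f$, so
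\[|u|\leq\beta^{e+1}+(m-1)\beta^{f+1}.\]
If $f=e-3$, the right side is $(\sqrt2+\frac{m-1}2)\beta^e\leq m\beta^e\leq m|v|$. If $f>e-3$, then $v$ has two entries with levels $e$ and $f$, and
\[|u|\leq2\beta^e+2(m-1)\beta^f\leq m(\beta^e+\beta^f)\leq m|v|.\qedhere\]
\end{proof}

\begin{ex}
Take $m=4$. Exact optimization needs $\Theta(W)$ abstract values, and the factor $2$ needs $\Theta(W^{2/3})$. Every fixed factor below $4$ needs $\Omega(\sqrt W)$, but the factor $4$ needs only $\Theta(\log W)$.
\end{ex}

\section{Combining several abstractions}

In this section we allow more than one translation. All of them are still chosen before the problem is seen.

\begin{defi}
A family of $k$ translations of $S$ is \emph{faithful} if on each $P\in\PP$ at least one member succeeds. A discrete probability distribution on translations of $S$ is \emph{$p$-faithful} if on each $P\in\PP$ a translation drawn from it succeeds with probability at least $p$. In both cases the \emph{size} is the supremum of the sizes of the translations used.
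\end{defi}

So a family is faithful exactly when the following procedure is guaranteed to achieve the factor $\rho$: take an arbitrary optimal solution of each abstract problem, and return the one that is cheapest in $P$.

Our construction uses floating-point numbers with a single digit, in which an overflowing digit saturates instead of producing a carry.

\begin{ex}\label{ex:float}
Let $\rho>1$, $\varepsilon=\min(\rho-1,1)$ and $H=\lceil\log_2(m/\varepsilon)\rceil\geq1$. Take an integer $J>H$, and put $L=2^J$ and $E=\lfloor\log_L(mW)\rfloor+1$. Let $T$ consist of $\bot$, $\top$ and, in lexicographic order between them, the pairs $(e,f)$ with \emph{exponent} $0\leq e\leq E$ and \emph{digit} $1\leq f\leq L$. Put
\[(e,f)\oplus(e,f')=(e,\min(f+f',L)),\]
and let $\oplus$ return its larger argument in all other cases. A list of pairs thus combines to its largest exponent, together with the capped sum of the digits that have this exponent. Hence $\oplus$ is associative and commutative, and it is plainly monotonic. Since $L\geq m$,
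\begin{equation}\label{eq:size}
|T|\leq(\log_mW+3)L+2.
\end{equation}
For $1\leq i\leq J$ we define a translation $\alpha_i:S\ra T$. Given $0<w<\infty$, let $e\geq0$ satisfy $L^e<2^iw\leq L^{e+1}$. Put $\alpha_i(w)=(e,\lfloor2^iw/L^e\rfloor)$ if $e\leq E$, and $\alpha_i(w)=\top$ otherwise. The second case does not occur for $w\leq mW$.
\end{ex}

\begin{lem}\label{lem:float}
Each $\alpha_i$ in Example~\ref{ex:float} is a quasi-homomorphism and separates the zero vector. It separates a vector $v$ with $0<|v|<\infty$ whenever the remainder of $\lfloor\log_2|v|\rfloor+i$ modulo $J$ is at least $H$.
\end{lem}
\begin{proof}
The mapping $\alpha_i$ is monotonic. This gives $\alpha_i(w)\oplus\alpha_i(w')\preceq\alpha_i(w+w')$ unless the two values are pairs $(e,f)$ and $(e,f')$ with the same exponent. In that case $\alpha_i(w+w')$ either lies above all pairs with exponent $e$, or has exponent $e$ and digit at least $f+f'$. So $\alpha_i$ is a quasi-homomorphism. It separates the zero vector because only $0$ is mapped to $\bot$.

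Now let $z=2^i|v|$. The hypothesis says that $2^HL^e\leq z<L^{e+1}$ for some $e\geq0$. Hence
\[\alpha_i[v]\preceq\alpha_i(|v|)=(e,f),\qquad\mbox{where } f=\lfloor z/L^e\rfloor<L.\]
Suppose $\alpha_i[u]\preceq\alpha_i[v]$. Then $\alpha_i(u_j)\preceq(e,f)$ for all $j$. Let $f_j$ be the digit of $\alpha_i(u_j)$ if its exponent is $e$, and $0$ otherwise. In both cases $2^iu_j\leq(f_j+1)L^e$. Since $f<L$, the sum of these digits is not capped, so $\sum_jf_j\leq f$. Therefore
\[2^i|u|\leq(f+m)L^e\leq z+m2^{-H}z\leq\rho z,\]
that is, $|u|\leq\rho|v|$. As $T$ is totally ordered, $\alpha_i$ separates $v$.
\end{proof}

Each $\alpha_i$ gives up a stretch of scales whenever its exponent changes, and it needs many digits to make these changes rare. The next lemma shows that every translation faces the same trade-off.

\begin{lem}\label{lem:density}
For every $\rho\geq1$ and $0<p<1$ there is a constant $c>0$ with the following property. If $W\geq m^{\log_2m}$, there is a nonempty set of vectors in $A^m$ such that any translation $\alpha:S\ra T$ separating at least a fraction $p$ of them has
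\[|T|\geq c\,m^{1/(1-p)}\log_mW.\]
\end{lem}
\begin{proof}
Put $h=\lfloor\log_rm\rfloor$, $N=\lfloor\log_rW\rfloor$, and $a_s=\alpha(r^s)$ for $0\leq s\leq N$.

Suppose first that $h<2+8/p$, so that $m$ is bounded in terms of $\rho$ and $p$. Use the vectors $(r^s,0,\ldots,0)$, $0\leq s\leq N$. Those that are separated have distinct images, so $|T|\geq p(N+1)\geq p\log_mW/\log_2r$. This is enough.

Now let $h\geq2+8/p$ and $n=N-h+3$. The assumption on $W$ gives $N\geq h^2$, whence
\begin{equation}\label{eq:n}
n\geq h(h-2),\qquad n\geq(N+1)/2.
\end{equation}
For $0\leq s<n$ let $v_s$ have one entry $r^{s+h-2}$ and $r^{h-2}$ entries $r^s$. This vector lies in $A^m$, and $\rho|v_s|=2\rho r^{s+h-2}<r^{s+h}$. Let $X$ be the set of those $s$ for which $\alpha$ separates $v_s$, and assume $|X|\geq pn$. For $s\leq t\leq N$, the vector with $r^{\max(h-t+s,0)}$ entries $r^t$ lies in $A^m$ and costs at least $r^{s+h}$. Hence
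\begin{equation}\label{eq:key}
a_{s+h-2}\oplus r^{h-2}a_s\ \prec\ r^{\max(h-t+s,0)}a_t\qquad(s\in X,\ s\leq t\leq N).
\end{equation}

\emph{Step 1: $X$ splits into few classes.}
Let $s<t$ be in $X$. By Equation~\ref{eq:key} and Lemma~\ref{lem:omega}(1), $\omega(a_s)\preceq\omega(a_t)$. If $t\leq s+h-2$, then Equation~\ref{eq:key} for the pairs $(t,s+h-2)$ and $(s,s)$ also gives
\[\omega(a_t)\preceq\omega(a_{s+h-2})\preceq\omega(a_s).\]
Group the elements of $X$ by the value of $\omega(a_s)$, and let $q$ be the number of classes. We have shown that each class consists of consecutive elements of $X$, and that at least $h-2$ indices outside $X$ lie between one class and the next. So $(q-1)(h-2)\leq(1-p)n$, that is,
\[q\leq Q:=1+\frac{(1-p)n}{h-2}.\]

\emph{Step 2: a large class needs many values.}
Put $g_s=r^{h-2}a_s$ and $\lambda=1-2/h$. Let $s<t$ be in $X$ and $2\leq j\leq\min(h,t-s)$. Equation~\ref{eq:key} gives $g_s\preceq r^{h-j}a_t$, and hence
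\begin{equation}\label{eq:step}
r^{j-2}g_s\preceq g_t.
\end{equation}
Consider a class with $\nu$ elements and least element $s$. Write $\nu-1=\kappa h+j$ with $0\leq j<h$. Starting from $s$, move forward $\kappa$ times by $h$ elements of the class, and then, if $j\geq2$, by $j$ more. Let $t$ be the element reached. Applying Equation~\ref{eq:step} to each move, we get $r^\varphi g_s\preceq g_t$, where
\[\varphi=\kappa(h-2)+\max(j-2,0)\geq\lambda(\nu-1)-2.\]
By Equation~\ref{eq:key} for the pair $(t,t)$,
\[r^{h-2+\varphi}a_s\preceq g_t\prec r^ha_t\preceq\omega(a_t)=\omega(a_s).\]
So by Lemma~\ref{lem:omega}(2), $a_s$ has at least $r^{h-2+\varphi}\geq r^{h-5+\lambda\nu}$ distinct multiples.

\emph{Step 3: counting.}
Multiples that come from different classes have different values of $\omega$, so they are distinct. By convexity of the exponential function,
\[|T|\geq r^{h-5}\,q\,r^{\lambda pn/q}.\]
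The function $x\mapsto xr^{\lambda pn/x}$ decreases for $0<x\leq\lambda pn\ln r$. Since $h\geq2+8/p$, we have $Q\leq2n/(h-2)\leq pn/4\leq\lambda pn\ln r$. We may therefore replace $q$ by $Q$. From $1/(1+x)\geq1-x$ and Equation~\ref{eq:n} we get
\[\frac nQ\geq\frac{h-2}{1-p}\Big(1-\frac{h-2}{(1-p)n}\Big)\geq\frac{h-2}{1-p}-\frac1{(1-p)^2}.\]
As $\lambda(h-2)\geq h-4$, this gives $\lambda pn/Q\geq ph/(1-p)-5/(1-p)^2$. Hence
\[|T|\geq Q\,r^{h/(1-p)}\,r^{-10/(1-p)^2}.\]
Finally $r^h>m/r$, and $Q\geq(1-p)n/h\geq\frac{1-p}2\log_mW$ by Equation~\ref{eq:n}. The lemma follows.
\end{proof}

The two lemmas match, which gives our second main result.

\begin{thm}\label{thm:many}
Fix $\rho>1$, an integer $k\geq2$ and $0<p<1$. For $W\geq m^{\log_2m}$,
\begin{itemize}
\item[(1)] the least size of a faithful family of $k$ translations is $\Theta(m^{k/(k-1)}\log_mW)$;
\item[(2)] the least size of a $p$-faithful distribution is $\Theta(m^{1/(1-p)}\log_mW)$.
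\end{itemize}
The upper bounds are attained by quasi-homomorphisms into a totally ordered c-semiring. With $1+\log_mW$ in place of $\log_mW$, they hold for all $W$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:sep}(1), a translation drawn from a $p$-faithful distribution separates any given vector with probability at least $p$. So some translation in its support separates at least a fraction $p$ of the vectors of Lemma~\ref{lem:density}. This proves the lower bound in (2). The uniform distribution on a faithful family is $1/k$-faithful, which proves the lower bound in (1).

For the upper bounds we use Example~\ref{ex:float}. In (2), take $J=\lceil H/(1-p)\rceil$ and choose $i$ uniformly from $\{1,\ldots,J\}$. By Lemma~\ref{lem:float}, each vector is separated with probability at least $(J-H)/J\geq p$. Here $L\leq2(2m/\varepsilon)^{1/(1-p)}$.

In (1), take $G=\lceil H/(k-1)\rceil$, $J=kG$ and $i\in\{G,2G,\ldots,kG\}$. One of the $k$ remainders in Lemma~\ref{lem:float} is at least $J-G\geq H$, so each vector is separated by some member. Here $L\leq2^k(2m/\varepsilon)^{k/(k-1)}$. In both cases Lemma~\ref{lem:sep}(2) and Equation~\ref{eq:size} complete the proof.
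\end{proof}

\begin{rmk}
The assumption $\rho>1$ is needed. For $\rho=1$, choose one vector of each cost $0,1,\ldots,mW$. Some member of a faithful family of $k$ translations separates at least $(mW+1)/k$ of them, and their images are distinct.
\end{rmk}

\section{Abstraction into products of chains}

By Theorem~\ref{thm:one}, a partial order on $T$ saves at most a constant factor if every abstract optimum has to be good. The procedure of \cite[Remark~5.1]{LY08}, however, evaluates all the abstract optima in the concrete problem and keeps the best ones. In this section we evaluate one tuple for each optimal abstract value, and show that partial orders then make a large difference.

We also allow $d\geq1$ criteria. The concrete semiring is the Cartesian product $S^d$, with projections $\pi_1,\ldots,\pi_d$. Costs are compared coordinatewise.

\begin{defi}[covering translation]
A translation $\alpha:S^d\ra T$ is \emph{covering} if the following holds for every SCSP $P$ with at most $m$ constraints, all with values in $A^d$. Whenever a set $Y$ contains a tuple of each optimal value of $\alpha(P)$, every tuple $t$ has some $t'\in Y$ with $\Sol(P)(t')\leq\rho\,\Sol(P)(t)$.
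\end{defi}

\begin{thm}\label{thm:crit}
Let $\rho>1$ and $d\geq1$. The following hold with constants depending only on $\rho$.
\begin{itemize}
\item[(1)] There is a covering quasi-homomorphism from $S^d$ into a product of $2d$ totally ordered c-semirings, each of size $O(m^2(1+\log_mW))$.
\item[(2)] Suppose $m\geq2dr$ and $1\leq k<2d$. If there is a covering translation from $S^d$ into a product of $k$ totally ordered c-semirings, then one of them has size $\Omega(\sqrt W)$.
\end{itemize}
\end{thm}
\begin{proof}
(1) Let $\sigma_1,\sigma_2$ be the family built in the proof of Theorem~\ref{thm:many} for $k=2$, so that each vector is separated by one of them. Let $\alpha$ have the $2d$ components $\sigma_i\circ\pi_c$. It is a quasi-homomorphism, and the component $(i,c)$ of $\Sol(\alpha(P))(t)$ is $\Sol(\sigma_i(\pi_c(P)))(t)$.

Given $t$, choose $t'\in Y$ with $\Sol(\alpha(P))(t')\preceq\Sol(\alpha(P))(t)$. For each criterion $c$, one of $\sigma_1,\sigma_2$ separates the vector of a cheapest extension of $t$ in $\pi_c(P)$. Lemma~\ref{lem:sep}(2) then gives $\Sol(\pi_c(P))(t')\leq\rho\,\Sol(\pi_c(P))(t)$.

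(2) Let $\alpha=(\alpha_1,\ldots,\alpha_k)$ be covering, with $\alpha_i:S^d\ra T_i$. Soft Problem~\ref{scsp:test} can equally be formed from vectors $u',v'\in(A^d)^m$. If $\alpha[u']\preceq\alpha[v']$, then $Y=\{(u')\}$ contains a tuple of the only optimal value of $\alpha(P(\{u',v'\}))$. Hence
\begin{equation}\label{eq:cover}
\alpha[u']\preceq\alpha[v']\ \Rightarrow\ |u'|\leq\rho|v'|.
\end{equation}

Write $w^{(c)}$ for the element of $A^d$ with $w$ in coordinate $c$ and $0$ elsewhere. For each $i$, choose an element $z_i=w_i^{(c_i)}$ at which $\alpha_i$ is greatest among all elements of this form. Since $k<2d$, some criterion $c$ equals $c_i$ for at most one $i$. After renumbering, $c_i\neq c$ for all $i\geq2$.

Let $u,v\in A^r$ with $|u|>\rho|v|$. Let $u'$ have the entries $u_j^{(c)}$. Let $v'$ have the entries $v_j^{(c)}$, followed by $r$ copies of each of $z_2,\ldots,z_k$. This makes $kr\leq m$ entries. In criterion $c$ the costs of $u'$ and $v'$ are $|u|$ and $|v|$, so $\alpha[u']\not\preceq\alpha[v']$ by Equation~\ref{eq:cover}. But for $i\geq2$ we have $\alpha_i[u']\preceq r\alpha_i(z_i)\preceq\alpha_i[v']$. Since $T_1$ is a chain, it follows that $\alpha_1[v']\prec\alpha_1[u']$.

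Define $\sigma:S\ra T_1$ by $\sigma(w)=\alpha_1(w^{(c)})$ for $w\leq W$, and $\sigma(w)=\top$ otherwise. Then $\sigma[v]\preceq\alpha_1[v']\prec\alpha_1[u']\preceq\sigma[u]$. So $\sigma$ is a translation that separates every vector, with $r$ in the role of $m$. As $\rho<r$, Lemma~\ref{lem:lower} applies, and its exponent exceeds $1/2$.
\end{proof}

\begin{rmk}\label{rmk:sep}
Let $d=1$ and $1<\rho<m$. A covering translation into a chain is faithful, because $Y$ may consist of any single abstract optimum. Its size is therefore $\Omega(mW^\theta)$. By Theorem~\ref{thm:crit}(1), a partially ordered c-semiring of size $O(m^4(1+\log_mW)^2)$ is enough.
\end{rmk}

\section{Related work}

Our questions come from the literature on soft constraint abstraction, while our constructions borrow from approximation algorithms.

\subsection{Abstraction of soft constraints}

The closest work is that of Li and Ying \cite{LY08}, from which we take the notions of translation and quasi-homomorphism. Guan, Li and Kohlas \cite{GLK15} studied the preservation of optimal solutions in semiring-induced valuation algebras. These papers give algebraic conditions on the mapping. We know of no earlier lower bound on the size of the abstract semiring in terms of the approximation factor.

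Bistarelli, Codognet and Rossi \cite{BCR02} use Galois insertions with a locally correct product. These are quasi-homomorphisms \cite[Section~6.1]{LY08}. De Givry, Verfaillie and Schiex \cite{GVS97} use aggregation compatible mappings between totally ordered structures, which are homomorphisms \cite[Section~6.2]{LY08}. Theorem~\ref{thm:quasi} therefore applies to both schemes. Remark~\ref{rmk:sep} shows that passing from valued CSPs to c-semirings can reduce the size from polynomial to polylogarithmic in $W$, even though the concrete costs are totally ordered.

The semiring of Example~\ref{ex:float} is an ordinal sum of truncated additions, which is a familiar kind of valuation structure. Cooper and Schiex \cite{CS04} give similar examples, and decompose fair valuation structures into slices separated by idempotent elements. Our classes of constant $\omega$ play the part of these slices, without fairness or a total order.

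\subsection{Scaling and approximate arithmetic}

Rounding weights relative to an estimate of the optimum is a classical technique \cite{IK75}, and so is trying all scales in turn \cite{Zwick02}. For fixed $\rho>1$ it gives a faithful family of $O(\log(mW))$ translations of size $O(m)$. Example~\ref{ex:float} combines this rounding with the shifting technique of Hochbaum and Maass \cite{HM85}, so that one translation handles many scales. Bringmann, K\"unnemann and W\c{e}grzycki \cite{BKW19} also use shifts, in reducing approximate min-plus products to several exact min-max products. What Theorem~\ref{thm:many} adds is the optimal trade-off between the number of translations and their size, over all c-semirings.

Scaling also shows why our lower bounds need the translation to be fixed in advance. If the optimum is known within a factor of two, one translation of size $O(m)$ suffices. Bernstein, Bodwin and Wein \cite{BBW24} prove lower bounds in a different setting, where a reweighting depends on a given graph and must preserve the shortest paths between all pairs. Their new weights are real numbers under ordinary addition.

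Demmel and Nguyen \cite{DN15} make floating-point summation independent of the order of the terms by using fixed bins of exponents, as Example~\ref{ex:float} does. Mikaitis \cite{Mik23} shows that multi-term floating-point adders can fail to be monotonic. Lemma~\ref{lem:lower} can be read as the cost of having associativity and monotonicity together. Under a commutative addition with both properties, and with zero as its least value, ordering all sums of $m$ weights that differ by a factor above $\rho<m$ takes $\Omega(mW^\theta)$ values.

\section{Conclusions}

We measured how far weighted problems can be simplified by translations that are fixed in advance and guarantee a fixed factor $\rho$. For $\rho<m$, one quasi-homomorphism needs $\Theta(mW)$ values and one arbitrary mapping needs $\Theta(mW^\theta)$. For $\rho>1$ and $W\geq m^{\log_2m}$, a fixed number $k\geq2$ of mappings need $\Theta(m^{k/(k-1)}\log_mW)$ values, and quasi-homomorphisms achieve this. So the relaxation proposed in \cite{LY08} does permit an exponential saving in $W$, but for $1<\rho<m$ a single faithful translation cannot realize it.

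These bounds concern the number of abstract values, and say nothing about the time needed to solve the abstract problems. We leave open the exact order in Theorem~\ref{thm:many} for smaller $W$, and the best constants as $\rho$ tends to $1$.

\end{document}
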